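# Consistency of $p$-Laplacian learning on stochastic block models: sharp thresholds and one label per class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-supervised learning with the game-theoretic $p$-Laplacian, $2<p<\infty$, on the two-block stochastic block model. Calder and Drenska proved consistency under a condition that does not involve $p$ and that, for a fixed ratio of the edge probabilities, requires labels on a positive fraction of the vertices. We replace their condition by the sharp, $p$-dependent threshold. We also prove consistency at much lower label rates, where almost no vertex has a labeled neighbor. On balanced blocks with average degree $n^a$, where $0<a<1$ and $1/a$ is not an integer, one label per class suffices, and we find the error rate to leading order. The proof couples two tug-of-war games so that the maximizer in each game copies the minimizer in the other.

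## 1 Introduction

Graph-based semi-supervised learning extends a few known labels to a whole data set, using a graph that records which data points are similar. The classical method takes the harmonic extension of the labels, which becomes nearly constant when labels are scarce [15]. One remedy is the game-theoretic $p$-Laplacian, whose continuum limit on geometric graphs is well-posed with finitely many labels when $p$ is large enough [5]. Well-posedness does not say whether the predicted labels are right. That is the question of *consistency*.

Calder and Drenska [6] approached this question through the tug-of-war game. Their main result for the stochastic block model concerns two blocks of sizes $N_0\ge N_1$, edge probabilities $r$ within blocks and $q$ between them, and label rate $\beta$. It says, up to a small margin, that every vertex is classified correctly if
$$\beta\,\frac rq>\frac{N_0}{N_1}.\tag{1.1}$$
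Their experiments suggest that much more is true for $p>2$. They asked for a condition that depends on $p$, and for results in which vertices need not have labeled neighbors.

In this paper we address both questions for the block model. First, at a fixed label rate we show that the sharp form of (1.1) is
$$\frac{p-2+\beta}{p-1}\left(\frac rq-\frac qr\right)>\frac{N_0}{N_1}-\frac{N_1}{N_0}.\tag{1.2}$$
Above this threshold all vertices are classified correctly, and below it all unlabeled vertices are assigned to the larger block. The threshold persists as $\beta\to0$, provided the expected number of labeled neighbors is at least a large multiple of $\log n$.

Second, we treat label rates at which a typical vertex is $k$ steps from the nearest label, for any fixed $k\geq2$. For balanced blocks, balanced labels and any fixed $r/q>1$, we show that all but a vanishing fraction of the vertices are classified correctly, and we compute that fraction. This lowers the number of labels from order $n$ to as few as two. For $k=2$ we also find the sharp threshold for unbalanced blocks.

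Third, we solve the critical case in which the expected number of labeled neighbors is of order one. There exact recovery is possible from one label per class, and it can be destroyed by adding correct labels.

### 1.1 Outline

Section 2 recalls the graph $p$-Laplacian and its game. Section 3 describes the model and earlier work. Section 4 begins with deterministic estimates on general graphs, and then proves the main results, Theorems 4.8, 4.11 and 4.13. Section 5 lists the cases that remain open.

## 2 Tug-of-war games and the graph $p$-Laplacian

Consider an unweighted graph on a set $\mathcal X$ of $n$ vertices, none of them isolated. Let $N_x$ be the set of neighbors of $x$, and let $Au(x)$ be the average of $u$ over $N_x$. Throughout the paper
$$2<p<\infty,\qquad \alpha=\frac1{p-1},\qquad b=\frac{1-\alpha}2 .$$
The game-theoretic $p$-Laplacian [14], normalized as in [6], is
$$\mathcal L_pu(x)=u(x)-\alpha Au(x)-b\Big(\max_{N_x}u+\min_{N_x}u\Big).$$
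Given labels $g$ on $\Gamma\subset\mathcal X$, the learning problem is to solve $\mathcal L_pu=0$ on $\mathcal X\setminus\Gamma$ with $u=g$ on $\Gamma$.

In binary classification the vertices form two blocks $\mathcal X_0,\mathcal X_1$, with $g=i$ on $\mathcal X_i$, and $u$ is thresholded at $1/2$. We write $\Gamma_i=\Gamma\cap\mathcal X_i$, $s=(s_0,s_1)=(-1,1)$ and $v=2u-1$. Then $v=s_i$ on $\Gamma_i$, and
$$v(x)=\alpha Av(x)+b\Big(\max_{N_x}v+\min_{N_x}v\Big)\qquad\text{for }x\notin\Gamma.\tag{2.1}$$
A vertex $x\in\mathcal X_i$ is *classified correctly* if $s_iv(x)>0$. A solution with $|v|\le1$ exists by Brouwer's theorem, and it is unique on a connected graph [5]. Our estimates hold for every such solution.

Equation (2.1) is the dynamic programming principle for tug-of-war with noise [16, 17]. A token moves to a uniformly random neighbor with probability $\alpha$. Otherwise a fair coin decides whether a maximizer or a minimizer moves it. The game ends on $\Gamma_i$ with payoff $s_i$. The game motivates our arguments, but the proofs use only (2.1).

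## 3 Semi-supervised learning on block models

### 3.1 The model

Let $N_i=|\mathcal X_i|$. Vertices in $\mathcal X_i$ and $\mathcal X_j$ are joined independently with probability $r_{ij}$, which equals $r$ if $i=j$ and $q$ otherwise. The probabilities may depend on $n$, but the ratio $\rho=r/q>1$ is fixed. The labeled set is deterministic, and we write
$$m_i=|\Gamma_i|\ge1,\qquad m=m_0+m_1,\qquad \beta=\frac mn,\qquad \lambda=\frac{r-q}{r+q}.$$
The independently sampled labels of [6] are covered by conditioning on $\Gamma$. An event holds *with high probability* if its probability tends to one as $n\to\infty$.

### 3.2 Earlier work

The closest result is [6, Theorem 4.20], which gives (1.1) for $2\le p<\infty$ with an explicit probability bound. In its proof the two players cancel each other and only the random walk is exploited. The other consistency theorems in [6] use the hypothesis, called (A1) there, that every vertex has a labeled neighbor. For geometric graphs, low label rates are studied in [5, 7], and regularity and continuum limits for tug-of-war operators in [2, 8].

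For the block model itself, the limits of exact recovery are known without labels [1], and partially labeled models are studied in [9]. Those works concern what the best algorithm can do, whereas we analyze one given nonlinear method. Linear methods have been analyzed by comparison with a mean-field system: label spreading with a linear number of labels in [3], and a relaxed maximum a posteriori estimator with a sublinear number in [4]. We use such a comparison in Sections 4.3 and 4.4. The factor $\lambda^k$, which measures the information carried by paths of length $k$, also appears in the analysis of personalized PageRank in [11].

Our main argument draws on two further ideas. Cancellation strategies and couplings of two games were used for regularity theory in Euclidean space in [12, 13]. Copying an opponent's moves by means of extension properties of a sparse random graph, away from exceptional exponents, is familiar from the zero-one laws of Shelah and Spencer [18].

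## 4 Consistency results

### 4.1 Results on general graphs

#### 4.1.1 A minimum principle

We start with an analytic form of the strategy of pulling toward the boundary, used in [6, 16]. Set $\Lambda_k=b^{-1}+\dots+b^{-k}$.

**Lemma 4.1.** *Let $F$ be a function on a finite set $S$, let $\mu=\min\{0,\min_SF\}$, and let $\delta\ge0$. Suppose every $\sigma_0\in S$ starts a sequence $\sigma_0,\dots,\sigma_j$ in $S$ with $j\le k$, $F(\sigma_j)\ge0$, and*
$$F(\sigma_t)\ge bF(\sigma_{t+1})+(1-b)\mu-\delta\qquad(0\le t<j).\tag{4.1}$$
*Then $\mu\ge-\Lambda_k\delta$.*

*Proof.* Suppose $\mu<0$ and take $F(\sigma_0)=\mu$. Subtracting $\mu$ from (4.1) and iterating gives $0\ge -b^j\mu-\delta(1+b+\dots+b^{j-1})$. Divide by $b^j$. ∎

**Remark 4.2.** Suppose a real label function $g$ changes by at most $\zeta$ across each edge, and every vertex is within distance $k$ of $\Gamma$. Then $F=\pm(u-g)$ satisfies (4.1) with $\delta=\zeta$ along shortest paths to $\Gamma$, so $|u-g|\le\Lambda_k\zeta$. The same proof applies to weighted graphs. For $p>2$ this removes the logarithm from [6, Theorem 4.5] and relaxes (A1).

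**Lemma 4.3.** *Let $w=v$ on $\Gamma$ and $|\mathcal L_pw|\le\delta$ off $\Gamma$. Suppose that from every vertex one can reach $\Gamma$ in at most two steps, each to a neighbor maximizing $w$, and likewise with neighbors minimizing $w$. Then $|v-w|\le\Lambda_2\delta$.*

*Proof.* Let $F=v-w$, let $x\notin\Gamma$, and let $y$ maximize $w$ on $N_x$. Then
$$\max_{N_x}v-\max_{N_x}w\ge F(y),\qquad \min_{N_x}v-\min_{N_x}w\ge\mu,\qquad AF(x)\ge\mu.$$
Since $\alpha+b=1-b$, (4.1) holds and $F\ge-\Lambda_2\delta$. The same argument applies to $-v$ and $-w$. ∎

The next lemma supplies a comparison function when labels are two steps away. Let $\chi_l(x)=1$ if $x$ has a neighbor in $\Gamma_l$ and $\chi_l(x)=0$ otherwise, and put $\omega=b/(1+b)$.

**Lemma 4.4.** *Suppose every unlabeled vertex has, in each block, an unlabeled neighbor with $(\chi_0,\chi_1)=(0,1)$ and one with $(\chi_0,\chi_1)=(1,0)$. For $z=(z_0,z_1)\in(-1,1)^2$ set $J_1=\omega(1-\max z)$ and $J_0=\omega(1+\min z)$. Define $w=v$ on $\Gamma$ and*
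$$w=z_i+J_1\chi_1-J_0\chi_0\quad\text{on }\mathcal X_i\setminus\Gamma.$$
*Then*
$$|v-w|\le\Lambda_2\max_{i}\max_{x\in\mathcal X_i\setminus\Gamma}\big|z_i-\omega(z_0+z_1)-\alpha Aw(x)\big|.$$

*Proof.* Off $\Gamma$, the function $w$ lies between $M'=\min z-J_0>-1$ and $M=\max z+J_1<1$. Both values are attained in the neighborhood of every unlabeled $x$. Hence
$$\max_{N_x}w=M+(1-M)\chi_1(x),\qquad \min_{N_x}w=M'-(1+M')\chi_0(x).$$
The maximum is attained in $\Gamma_1$ or at a neighbor of $\Gamma_1$, and similarly for the minimum, so Lemma 4.3 applies. Since $b(1-\omega)=\omega$, we have $b(1-M)=J_1$, $b(1+M')=J_0$ and $b(M+M')=\omega(z_0+z_1)$. Thus $\mathcal L_pw=z_i-\omega(z_0+z_1)-\alpha Aw$ on $\mathcal X_i\setminus\Gamma$. ∎

#### 4.1.2 The mirror lemma

When the labels are farther away we have no explicit comparison function. At a typical vertex, the maximum and minimum in (2.1) are each of order one, while the information about the block is of a small order $\varepsilon$. We will show that the maximum and minimum cancel up to $o(\varepsilon)$, without identifying optimal strategies.

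Fix $k\ge2$. A *path to $\Gamma$* is a self-avoiding path whose last vertex, and no other, is labeled. It is *short* if its length is at most $k-1$. A vertex is *far* if its distance to $\Gamma$ is at least $k$.

A path $\pi=(x_0,\dots,x_k)$ to $\Gamma$ is *bare* if no short path to $\Gamma$ starts at one of $x_1,\dots,x_{k-1}$ with an edge outside $\pi$. Every final segment of a short path is short, so a bare path has the following property:

> (∗) A short path to $\Gamma$ from an interior vertex of $\pi$ either follows $\pi$ forward to $x_k$, or follows $\pi$ backward and passes through $x_0$.

Let $x$ be unlabeled. A neighbor $y$ of $x$ is

- *free* if $y\notin\Gamma$ and every short path from $y$ to $\Gamma$ begins with the edge $yx$;
- *of type $l$* if $xy$ is the first edge of a bare path from $x$ to $\Gamma_l$;
- *exceptional* otherwise.

By (∗) these categories are disjoint, and a bare path from $x$ is determined by its first edge.

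We make two assumptions, with parameters $0<\varepsilon\le\eta\le1$ and $0<\lambda<1$.

**(B1)** For every $x\notin\Gamma$ and all $c_1,\dots,c_k\in\{0,1\}$, there is a bare path $x,x_1,\dots,x_k$ with $x_t\in\mathcal X_{c_t}$ for all $t$.

**(B2)** If $x\in\mathcal X_i\setminus\Gamma$ and $Y$ is uniform on $N_x$, then $Y$ is exceptional with probability $O(\varepsilon\eta)$, and
$$\mathbb P(Y\in\mathcal X_j)=\tfrac12(1+s_is_j\lambda)+O(\eta),\qquad \mathbb P(Y\text{ has type }l)=\tfrac\varepsilon2(1+s_is_l\lambda^k)+O(\varepsilon\eta).$$

Constants in this subsection depend only on $p$, $k$ and the constants in (B2).

For $x\notin\Gamma$, fix a minimizer $\phi(x)$ of $v$ on $N_x$. The *orbit* of $x$ is the sequence $x,\phi(x),\phi^2(x),\dots$, stopped on reaching $\Gamma$. Let $\ell(x)$ be its length if it ends in $\Gamma_0$, and let $\ell(x)=\infty$ otherwise. An orbit that ends is self-avoiding.

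A step $x\to y$ between adjacent unlabeled vertices is *safe* if $\ell(y)\ge k$ or $\phi(y)=x$. A step to a free neighbor is safe. By (∗), so are the first $k-1$ steps of a bare path to $\Gamma_1$.

We now play two games at once. A pair of vertices is *live* if both are unlabeled, and *final* if at least one lies in $\Gamma_1$. A *chain* is a sequence of pairs with at most $k$ steps, whose last pair is final and whose other pairs are live, and in which each step has the form
$$(x,x')\to(\phi(x),y'),\qquad y'\in N_{x'}.$$
So along a chain the minimizer plays optimally in the first game, and the maximizer answers in the second. A chain from a live pair $(x,x')$ has at most $\ell(x)$ steps.

Given a set $S$ of pairs, a live pair $(x,x')\in S$ is *served in $S$* if $\ell(x)\ge k$ or if it starts a chain contained in $S$. We call $S$ *admissible* if it is invariant under swapping coordinates, and each of its pairs is either final, or live and served in $S$.

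Let $R$ be the union of all admissible sets. Let $R^*$ be the union of those admissible sets in which every live pair has its coordinates in opposite blocks. Both are admissible, and $R^*\subset R$.

**Lemma 4.5.** *Assume (B1). Let $S$ be $R$ or $R^*$, and let $(x_0,x_0')\in S$ be live. If $S=R^*$, assume that the live pairs in (a) and (b) have their coordinates in opposite blocks.*

*(a) If $x_0\to x_1$ and $x_0'\to x_1'$ are safe, then $(x_1,x_1')\in S$.*

*(b) Suppose $(x_t,x_t')_{1\le t\le j}$ is a chain, $x_1\in N_{x_0}$, and $x_0',\dots,x_j'$ is an initial segment of a bare path to $\Gamma_1$. Then the chain lies in $S$.*

*(c) The pair $(x_0,x_0')$ starts a chain contained in $S$.*

*Proof.* We first show that safe steps preserve being served. Suppose $(x,x')$ is served in a set $S'$, the pair $(y,y')\in S'$ is live, $x\to y$ is safe, and $y'\in N_{x'}$. If $\ell(y)\geq k$, then $(y,y')$ is served by definition. Otherwise $\phi(y)=x$ and $\ell(x)=\ell(y)-1<k-1$. So $(x,x')$ starts a chain in $S'$ with at most $\ell(x)$ steps, and we may put $(y,y')$ in front of it. In both cases $(y,y')$ is served in $S'$.

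For (a) and (b), let $S'$ consist of $S$, the new pairs, and their swaps. By maximality of $S$, it is enough to show that $S'$ is admissible. In (a), the observation above applies to both $(x_1,x_1')$ and $(x_1',x_1)$. In (b), each live pair $(x_t,x_t')$ is served by the rest of the chain. The swapped live pairs $(x_t',x_t)$ are served by induction on $t$, starting from $(x_0',x_0)$, because the steps $x_{t-1}'\to x_t'$ are safe.

In (c) we may assume $\ell(x_0)\ge k$. Let $x_t=\phi^t(x_0)$, and let $j$ be the smaller of $k$ and the time at which this orbit reaches $\Gamma$. By (B1) there is a bare path $x_0',\dots,x_k'$ to $\Gamma_1$ with $x_t'$ in the block opposite to $x_t$ for $1\le t<j$. If $j<k$ then $x_j\in\Gamma_1$, and if $j=k$ then $x_j'\in\Gamma_1$. So $(x_t,x_t')_{0\le t\le j}$ is a chain, and it lies in $S$ by (b). ∎

**Lemma 4.6 (Mirror lemma).** *Assume (B1) and (B2), with $\eta$ sufficiently small.*

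*(i) For every far vertex $x$, we have $\max_{N_x}v+\min_{N_x}v=O(\varepsilon\eta)$.*

*(ii) There is $\kappa\in[b^{k-1}/2,1]$ such that $v(y)=s_l\kappa+O(\varepsilon)$ whenever $y$ is a neighbor of type $l$ of a far vertex.*

*Proof.* Put $F(x,x')=v(x)+v(x')$, which is nonnegative on final pairs. We first prove
$$F\ge-C\varepsilon\ \text{ on }R,\qquad F\ge-C\varepsilon\eta\ \text{ on }R^*.\tag{4.2}$$

*Step 1: reduction to the random moves.* Let $S$ be $R$ or $R^*$, and let $\mu_S=\min\{0,\min_SF\}$. For a live pair $(x,x')\in S$, equation (2.1) gives
$$F(x,x')=\alpha\big(Av(x)+Av(x')\big)+b\Big(v(\phi(x))+\max_{N_{x'}}v\Big)+b\Big(v(\phi(x'))+\max_{N_x}v\Big).$$
The second term is at least $bF(\phi(x),y')$ for every $y'\in N_{x'}$. The third is at least $b\mu_S$, since $(x',x)$ starts a chain in $S$ by Lemma 4.5(c). Suppose that
$$Av(x)+Av(x')\ge\mu_S-\delta\quad\text{for all live }(x,x')\in S.\tag{4.3}$$
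Then (4.1) holds along every chain in $S$, and Lemmas 4.1 and 4.5(c) give $\mu_S\ge-\Lambda_k\delta$. The left side of (4.3) equals $\mathbb EF(Y,Y')$ for any coupling of uniform neighbors $Y\in N_x$ and $Y'\in N_{x'}$.

*Step 2: the bound on $R$.* With probability $1-O(\varepsilon)$ both $Y$ and $Y'$ are free, and then $(Y,Y')\in R$ by Lemma 4.5(a). Since $F\ge-2$, (4.3) holds for $R$ with $\delta=O(\varepsilon)$.

*Step 3: the bound on $R^*$.* Now $x$ and $x'$ lie in opposite blocks. By (B2) we can couple the categories of $Y$ and $Y'$ so that, with probability $1-O(\varepsilon\eta)$, either both are free or one has type $0$ and the other type $1$. We then draw $Y$ and $Y'$ uniformly within their categories. When both are free, (B2) and $\varepsilon\le\eta$ allow us to do this so that they lie in opposite blocks with conditional probability $1-O(\eta)$. By Lemma 4.5(a), $(Y,Y')\in R^*$ with probability $1-O(\eta)$.

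We claim that $(Y,Y')\in R$ with probability $1-O(\varepsilon\eta)$. Free pairs lie in $R$ as in Step 2. Suppose $Y$ has type $0$ and $Y'$ has type $1$, so that $x'\to Y'$ is safe. If $x\to Y$ is also safe, use Lemma 4.5(a). If not, (∗) shows that the orbit of $Y$ is the rest of its bare path. The two bare paths, with $x$ and $x'$ removed, then form a chain, and Lemma 4.5(b) applies. The case of the reversed types follows by swapping, which proves the claim.

Using Step 2 on $R\setminus R^*$, we obtain
$$\mathbb EF(Y,Y')\ge\mu_{R^*}-O(\varepsilon)\,O(\eta)-O(\varepsilon\eta).$$
This is (4.3) with $\delta=O(\varepsilon\eta)$, and (4.2) follows.

*Step 4: proof of (i).* Let $x$ be far, and let $x,x_1',\dots,x_k'$ be a bare path to $\Gamma_1$. By (∗), none of $x_1',\dots,x_{k-1}'$ has a short path to $\Gamma_0$, so each has $\ell\ge k$. Hence a chain whose second coordinates are $x_1',x_2',\dots$ forms, together with its swaps, an admissible set.

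Choose the bare path as in the proof of Lemma 4.5(c), with blocks opposite to those of $\phi(x),\phi^2(x),\dots$. The pairs $(\phi^t(x),x_t')$, from $t=1$ up to the first final pair, form a chain because $\ell(x)\ge k$. This chain therefore lies in $R^*$, and
$$\min_{N_x}v+\max_{N_x}v\ge F(\phi(x),x_1')\ge-C\varepsilon\eta.$$
The assumptions are unchanged if we exchange the blocks and replace $v$ by $-v$. This gives the upper bound.

*Step 5: proof of (ii).* Take any bare path $x,x_1',\dots,x_k'$ to $\Gamma_1$ from a far vertex, and put $y=x_1'$. Let $W$ be the set of vertices outside $\Gamma_0$ that have no path to $\Gamma_0$ of length less than $k-1$. For $w\in W$, pairing the orbit of $w$ with $x_1',\dots,x_k'$ up to the first final pair gives a chain. By Step 4 this chain lies in $R$. Thus
$$v(w)\ge-a\quad\text{for all }w\in W,\qquad\text{where } a=v(y)+C\varepsilon.\tag{4.4}$$
Neighbors of type $0$ of far vertices belong to $W$. So (4.4) and its counterpart for $-v$ give $v(w)+v(y)=O(\varepsilon)$ whenever $w$ and $y$ are neighbors of types $0$ and $1$ of any two far vertices. We fix one such $y$ and set $\kappa=v(y)$.

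For $1\le t\le k-1$, all neighbors of $x_t'$ lie in $W$, because $x_t'$ has no short path to $\Gamma_0$. By (2.1) and (4.4),
$$v(x_t')+a\ge b\big(v(x_{t+1}')+a\big).$$
Iterating gives $\kappa+a\ge b^{k-1}(1+a)$, so $(2-b^{k-1})\kappa\ge b^{k-1}-C\varepsilon$. For small $\varepsilon$ this implies $\kappa\ge b^{k-1}/2$. ∎

### 4.2 Balanced blocks with few labels

We return to the block model. Fix $k\ge2$ and set
$$d=\frac{n(r+q)}2,\qquad \varepsilon=\beta d^{k-1},\qquad \eta=\varepsilon+\frac{(\log n)^{2k}}{\sqrt{\beta d^k}}+\frac{|N_0-N_1|}n+\frac{|m_0-m_1|}m.\tag{4.5}$$
Thus $\eta$ is small when blocks and labels are nearly balanced, and a typical vertex has no label within $k-1$ steps but many paths of length $k$ to the labels. Small $\eta$ forces $n$ and $d$ to be large. In this subsection, constants depend only on $p$, $\rho$ and $k$, and $P$ is the matrix with entries $P_{ij}=\frac12(1+s_is_j\lambda)$. Its powers are $(P^t)_{ij}=\frac12(1+s_is_j\lambda^t)$.

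We use the inequality of Kim and Vu [10]. Let $Z=\sum_Ba_B\prod_{e\in B}\xi_e$ be a polynomial of degree at most $D$, with $a_B\ge0$, in $N$ independent Bernoulli variables $\xi_e$. Define
$$E_T=\sum_{B\supset T}a_B\prod_{e\in B\setminus T}\mathbb E\xi_e,\qquad E'=\max_{T\ne\varnothing}E_T,\qquad E=\max\{\mathbb EZ,E'\}.$$
Then for $t>1$,
$$\mathbb P\big(|Z-\mathbb EZ|>C_D\sqrt{EE'}\,t^D\big)\le C_DN^{D-1}e^{-t}.\tag{4.6}$$

**Lemma 4.7.** *If $\eta$ is sufficiently small, the following hold with probability at least $1-1/n$. All degrees are $d(1+O(\eta))$. For each $x\in\mathcal X_i\setminus\Gamma$ and $c\in\{0,1\}^k$, the number of bare paths $x,x_1,\dots,x_k$ with $x_t\in\mathcal X_{c_t}$ is*
$$\varepsilon d\,\big(P_{ic_1}P_{c_1c_2}\cdots P_{c_{k-1}c_k}+O(\eta)\big).\tag{4.7}$$
*Moreover, (B1) and (B2) hold.*

*Proof.* Since $\sqrt{\log n/d}\le\eta$, Chernoff's bound shows that, with probability $1-O(n^{-2})$, every $x\in\mathcal X_i$ has $d(P_{ij}+O(\eta))$ neighbors in $\mathcal X_j$.

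Fix $x\in\mathcal X_i\setminus\Gamma$ and consider the following counts:

- $Z_c$ counts paths of length $k$ from $x$ to $\Gamma$ with block sequence $c$.
- $Z'$ counts short paths from $x$ to $\Gamma$, and cycles through $x$ of length at most $k-1$.
- $Z''$ counts pairs $(\pi,\pi')$, where $\pi$ is a path of length $k$ from $x$ to $\Gamma$, and $\pi'$ is a short path to $\Gamma$ that starts at an interior vertex of $\pi$ with an edge outside $\pi$.

Each is a polynomial of degree at most $2k$ in the edge indicators. Since $1/n\le\beta\le\eta$, direct counting shows that $\mathbb EZ_c$ has the form (4.7). We claim that
$$\mathbb EZ'=O(1),\qquad \mathbb EZ''=O(\varepsilon^2d),\qquad E'=O(1)\text{ for each of the counts}.\tag{4.8}$$

To bound $E_T$, we count configurations that contain $T$, treating the edges of $T$ as present. Mark $x$ and the endpoints of edges in $T$. When tracing $\pi'$, also mark the vertices of $\pi$. There are $O(1)$ marked vertices, and we cut each path or cycle into pieces at them.

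A piece is either one edge already known to be present, with $O(1)$ choices, or it consists entirely of new edges. A new piece of length $j$ starts at a marked vertex and ends at a marked vertex or in $\Gamma$. It therefore contributes a factor
$$O(m\,n^{j-1}r^j)=O(\beta d^j).$$
This is $O(\varepsilon d)$ for $j=k$, $O(\varepsilon)$ for $j\le k-1$, and $O(\varepsilon/d)$ for $j\le k-2$.

The bounds for $Z'$ follow at once. When $T=\varnothing$, the first piece of $\pi'$ is new, which gives $\mathbb EZ''=O(\varepsilon d\cdot\varepsilon)$.

Now let $T\ne\varnothing$. Configurations in which an interior vertex of the length $k$ path is an endpoint of an edge of $T$ contribute $O(1)$, because all their pieces have length at most $k-1$. In the other configurations that path contains no edge of $T$, since $k\ge2$. This is impossible for $Z_c$. For $Z''$ it forces $T\subset\pi'$, while the first edge of $\pi'$ is not in $T$. The first piece of $\pi'$ is then new and has length at most $k-2$, so the contribution is $O(\varepsilon d\cdot\varepsilon/d)=O(1)$. This proves (4.8).

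Apply (4.6) with $t=C\log n$ and take a union bound over $x$ and $c$. With probability $1-O(n^{-2})$, all the counts are within
$$O\big(\sqrt{\varepsilon d}\,(\log n)^{2k}\big)=O(\eta\varepsilon d)$$
of their means. In particular $Z'+Z''=O(\eta\varepsilon d)$. At most $Z''$ paths of length $k$ from $x$ to $\Gamma$ fail to be bare, which gives (4.7) and (B1).

Summing (4.7) over $c_1,\dots,c_{k-1}$ gives the type probabilities in (B2). Finally, if $y$ is an exceptional neighbor of $x$, then the edge $xy$ begins a short path to $\Gamma$, or lies on a cycle of length at most $k-1$, or begins a path of length $k$ to $\Gamma$ that is not bare. There are at most $2Z'+Z''$ such neighbors. ∎

We can now prove the main result at low label rates.

**Theorem 4.8.** *Fix $2<p<\infty$, $\rho>1$ and $k\ge2$, and define $\varepsilon$ and $\eta$ by (4.5). There is $\eta_0>0$ such that, if $\eta\le\eta_0$, the following hold with probability at least $1-1/n$.*

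*(i) Every vertex at distance at least $k$ from $\Gamma$ is classified correctly. More precisely, there is $\kappa\in[b^{k-1}/2,1]$ such that every such $x\in\mathcal X_i$ satisfies*
$$v(x)=s_i\,\frac{\alpha\kappa\lambda^k}{1-\alpha\lambda}\,\varepsilon+O(\varepsilon\eta).$$

*(ii) The fraction of misclassified vertices is*
$$\left(\frac{1-\lambda^{k-1}}2+O(\eta)\right)\beta d^{k-1}.$$

**Remark 4.9.** With asymptotically balanced blocks and labels, the theorem gives consistency whenever $\beta d^{k-1}\to0$ and $\beta d^k/(\log n)^{4k}\to\infty$. In this regime all but $o(n)$ vertices have no labeled neighbor.

For example, let $N_0=N_1$, $m_0=m_1=\lceil n^c\rceil$ and $d=n^a$, with $c\ge0$ and $0<a<1-c$. If $(1-c)/a$ is not an integer, the theorem applies with $k=\lceil(1-c)/a\rceil$. The case $c=0$ is one label per class.

*Proof of Theorem 4.8.* We work on the event of Lemma 4.7. At most $O(n\beta d^j)$ vertices lie within distance $j\le k-1$ of $\Gamma$, so all but $O(\varepsilon n)$ vertices are far. Also, every free neighbor of a vertex at distance at least $k-1$ from $\Gamma$ is far.

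Take $\kappa$ from Lemma 4.6, and let $z=\alpha\kappa\lambda^k\varepsilon/(1-\alpha\lambda)$, so that $z=\alpha(\lambda z+\kappa\lambda^k\varepsilon)$. Let $e$ be the maximum of $|v(x)-s_iz|$ over $i$ and far $x\in\mathcal X_i$. For such $x$, splitting $N_x$ into its categories and using (B2) and Lemma 4.6(ii) gives
$$\big|Av(x)-s_i(\lambda z+\kappa\lambda^k\varepsilon)\big|\le e+O(\varepsilon\eta).$$
By (2.1) and Lemma 4.6(i), $e\le\alpha e+O(\varepsilon\eta)$. Since $\alpha<1$, we get $e=O(\varepsilon\eta)$, which is less than $z$ for small $\eta_0$. This proves (i).

Let $\mathcal M$ be the set of misclassified vertices, and let $x\in\mathcal X_i$ be far. Its free neighbors are classified correctly. By Lemma 4.6(ii), a neighbor of type $l$ is misclassified exactly when it lies in $\mathcal X_{1-l}$. Hence (4.7) and (B2) give
$$|N_x\cap\mathcal M|=\varepsilon d\Big(\sum_lP_{i,1-l}(P^{k-1})_{1-l,l}+O(\eta)\Big)=\varepsilon d\Big(\frac{1-\lambda^{k-1}}2+O(\eta)\Big).$$
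The $O(\varepsilon n)$ vertices at distance $k-1$ from $\Gamma$ each have $O(\varepsilon d)$ neighbors in $\mathcal M$, since their free neighbors are far. The $O(\varepsilon n/d)$ vertices closer to $\Gamma$ each have $O(d)$ neighbors. As $\varepsilon+1/d=O(\eta)$, we obtain
$$d(1+O(\eta))\,|\mathcal M|=\sum_{x\in\mathcal X}|N_x\cap\mathcal M|=n\varepsilon d\Big(\frac{1-\lambda^{k-1}}2+O(\eta)\Big).$$
This proves (ii). ∎

### 4.3 Sharp thresholds for unbalanced blocks

Assume now that $N_0/N_1\to\nu\in[1,\infty)$. The limiting transition matrix of the random walk between blocks is
$$P=\begin{pmatrix}1-\gamma_0&\gamma_0\\ \gamma_1&1-\gamma_1\end{pmatrix},\qquad \gamma_0=\frac1{\nu\rho+1},\qquad\gamma_1=\frac\nu{\rho+\nu}.$$
Define
$$\Phi(\theta)=\theta\Big(\rho-\frac1\rho\Big)-\Big(\nu-\frac1\nu\Big).$$

**Lemma 4.10.** *Let $t,h\ge0$, $c>0$, and suppose $\theta=1-t-2h>0$. The system*
$$z_i=t(Pz)_i+h(z_0+z_1)+c(Ps)_i,\qquad i=0,1,\tag{4.9}$$
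*has a unique solution. It satisfies $z_0<0$, and $z_1$ has the sign of $\Phi(\theta)$.*

*Proof.* The matrix with entries $Q_{ij}=tP_{ij}+h$ is nonnegative with row sums $1-\theta$, so $\det(I-Q)>0$. By Cramer's rule,
$$\begin{aligned}\frac{\det(I-Q)}c\,z_1&=(1-Q_{00})(1-2\gamma_1)-Q_{10}(1-2\gamma_0)\\&=1-2\gamma_1-(1-\theta)(1-\gamma_0-\gamma_1)=\frac{\nu\rho\,\Phi(\theta)}{(\rho+\nu)(\nu\rho+1)}.\end{aligned}$$
Exchanging the blocks replaces $\nu$ by $1/\nu$. So $-z_0$ has the sign of $\theta(\rho-1/\rho)+\nu-1/\nu$, which is positive. ∎

**Theorem 4.11.** *Fix $2<p<\infty$ and $\rho>1$, and let $N_0/N_1\to\nu\ge1$.*

*(i) (Equal label rates.) Suppose $m_i/(\beta N_i)\to1$ for $i=0,1$ and $\beta\to\beta_\infty\in[0,1)$. Put*
$$\theta=\frac{p-2+\beta_\infty}{p-1}.$$
*There is $C=C(p,\rho,\nu,\beta_\infty)$ such that the following holds with high probability when $\beta qn\ge C\log n$. If $\Phi(\theta)>0$, every vertex is classified correctly. If $\Phi(\theta)<0$, every unlabeled vertex is assigned to $\mathcal X_0$.*

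*(ii) (Equal label counts, two steps away.) Suppose $m_0/m_1\to1$, $mq\to0$ and $mq^2n/\log n\to\infty$. Put*
$$\theta=\frac{(p-2)^2}{(p-1)(3p-4)}.$$
*With high probability, all but $o(n)$ vertices are at distance at least two from $\Gamma$, and the following holds. If $\Phi(\theta)>0$, all of these are classified correctly. If $\Phi(\theta)<0$, all of them are assigned to $\mathcal X_0$.*

**Remark 4.12.** At a fixed label rate, the condition $\Phi(\theta)>0$ in (i) is (1.2). It is strictly weaker than (1.1). Indeed, $\theta>\beta$, and $\beta\rho\ge\nu$ implies $\beta(\rho-1/\rho)>\nu-1/\nu$. For balanced blocks it holds for every $r/q>1$.

*Proof of Theorem 4.11.* (i) Let $z$ solve (4.9) with $t=\alpha(1-\beta)$, $h=0$ and $c=\alpha\beta$. Then $|z_i|\le\alpha\beta/(1-\alpha+\alpha\beta)<1$. The vector $z/\beta$ converges, and when $\Phi(\theta)\neq0$ its limit has nonzero entries with the signs given by Lemma 4.10. Define $w=s_i$ on $\Gamma_i$ and $w=z_i$ on $\mathcal X_i\setminus\Gamma$.

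Put $\delta=\sqrt{\log n/(\beta qn)}\le C^{-1/2}$. By Chernoff's bound, with high probability every unlabeled $x\in\mathcal X_i$ has $r_{ij}m_j(1+O(\delta))$ neighbors in $\Gamma_j$ and $r_{ij}(N_j-m_j)(1+O(\delta))$ neighbors in $\mathcal X_j\setminus\Gamma$. The implied constants do not depend on $C$.

For large $C$, both labels therefore occur in $N_x$, so $\max_{N_x}w+\min_{N_x}w=0$. Moreover,
$$Aw(x)=\sum_jP_{ij}\big(\beta s_j+(1-\beta)z_j\big)+O(\beta\delta)+o(\beta).$$
Thus $\mathcal L_pw=O(\beta\delta)+o(\beta)$ off $\Gamma$, and Lemma 4.3 gives the same bound for $v-w$. For $C$ large enough, $v$ has the sign of $z_i$ throughout $\mathcal X_i\setminus\Gamma$.

(ii) Let $z$ solve (4.9) with $t=\alpha$, $h=\omega$ and $c=\alpha\omega m(r-q)/2$. Here
$$1-t-2h=\frac{2b^2}{1+b}=\frac{(p-2)^2}{(p-1)(3p-4)}=\theta.$$
The vector $z/(mq)$ does not depend on $n$, so $z\to0$. Let $w$ be the function of Lemma 4.4, and note that $J_0,J_1\to\omega$.

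Fix an unlabeled $x\in\mathcal X_i$. As $y$ ranges over the other unlabeled vertices, the variables $\mathbf 1_{y\in N_x}$, $\chi_0(y)$ and $\chi_1(y)$ depend on disjoint sets of edges. Hence the number of unlabeled neighbors of $x$ in $\mathcal X_j$ with prescribed values of $\chi_0$, $\chi_1$, or both, is binomial. For $y\in\mathcal X_j$,
$$\mathbb P(\chi_l(y)=1)=1-(1-r_{jl})^{m_l}=(1+o(1))\,mr_{jl}/2.$$

The counts with $\chi_l=1$, and those with $\chi_l=1$ and $\chi_{1-l}=0$, have means of order $mq^2n\gg\log n$. By Chernoff's bound these counts, and the numbers of unlabeled neighbors in each block, are within a factor $1+o(1)$ of their means for all $x$, with high probability. Each vertex also has only $O(\log n)=o(mq^2n)$ labeled neighbors, and $m=o(n)$. So the hypothesis of Lemma 4.4 holds, and uniformly in $x$,
$$Aw(x)=(Pz)_i+\frac{\omega m(r-q)}2(Ps)_i+o(mq).$$
Lemma 4.4 gives $v-w=o(mq)$. At vertices of $\mathcal X_i$ at distance at least two from $\Gamma$ we have $w=z_i$, and Lemma 4.10 gives the signs. There are $O(mqn)=o(n)$ other vertices. ∎

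### 4.4 The critical label rate

Theorem 4.8 excludes label rates at which some $\beta d^j$ is of order one. We now solve the case $j=1$, which shows that consistency can fail at such rates.

**Theorem 4.13.** *Fix $2<p<\infty$ and $\rho>1$. Suppose that $N_0/N_1\to1$, $m_0=m_1$, $qn/\log n\to\infty$, and*
$$(1-r)^{m_0}\to e_r,\qquad(1-q)^{m_0}\to e_q,\qquad 0<e_r<e_q<1.$$
*If $\lambda(1+e_q-e_r)>p-1$, then with high probability every vertex is classified correctly. If $\lambda(1+e_q-e_r)<p-1$, then the fraction of misclassified vertices converges in probability to $e_r(1-e_q)>0$.*

*Proof.* Put
$$H=\frac{\alpha\lambda(e_q-e_r)}{1-\alpha\lambda},\qquad J=\frac\omega{1+\omega H},$$
and take $z=HJs$ in Lemma 4.4. Then $HJ<1$ and $J_0=J_1=J$, so
$$w=J(Hs_i+\chi_1-\chi_0)\quad\text{on }\mathcal X_i\setminus\Gamma.$$

For unlabeled $y\in\mathcal X_j$, each value of $(\chi_0(y),\chi_1(y))$ has a positive limiting probability, and $\mathbb E[\chi_1(y)-\chi_0(y)]\to s_j(e_q-e_r)$. Since $mr=O(1)$, we have $m=o(n)$, and with high probability each vertex has $O(\log n)=o(qn)$ labeled neighbors. The binomial argument in the preceding proof verifies the hypothesis of Lemma 4.4. It also gives, uniformly on $\mathcal X_i\setminus\Gamma$,
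$$\alpha Aw=s_i\alpha\lambda J(H+e_q-e_r)+o(1)=z_i+o(1).$$
Since $z_0+z_1=0$, we conclude that $v=w+o(1)$ uniformly.

The two cases in the theorem are $H>1$ and $H<1$. If $H>1$, then $s_iw\ge J(H-1)>0$ on $\mathcal X_i\setminus\Gamma$. If $H<1$, the misclassified vertices of $\mathcal X_i$ are exactly the unlabeled ones with $\chi_i=0$ and $\chi_{1-i}=1$. The law of large numbers completes the proof. ∎

**Remark 4.14.** Fix $0<q<r<1$. One label per class gives exact recovery when
$$(r-q)(1+r-q)>(p-1)(r+q),$$
for example when $r=0.9$, $q=0.1$ and $p=2.25$. With a sufficiently large fixed number of labels per class, $e_q-e_r$ is small and exact recovery fails. By Theorem 4.11(i) it holds again with $C\log n$ labels per class. Exact recovery is therefore not monotone in the number of labels.

### 4.5 Comparison with numerical results

The block model experiments in [6, Section 4.4] use $\beta=0.2$. The table compares the values of $r/q$ required by (1.1) with the sharp values from (1.2).

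| $N_0/N_1$ | (1.1), any $p$ | (1.2), $p\downarrow2$ | $p=3$ | $p=5$ | $p\to\infty$ |
|---|---|---|---|---|---|
| 1 | 5 | 1 | 1 | 1 | 1 |
| 2 | 10 | 7.63 | 2.85 | 2.31 | 2 |

Calder and Drenska report that for equal blocks the error falls quickly once $r/q>1$. For unequal blocks they observe the drop near $r/q=8$ when $p=2$, and just above $r/q=2$ for larger $p$. All three observations agree with the table.

## 5 Conclusions and future work

For $2<p<\infty$ and a fixed ratio $r/q$, we found the sharp form of the block model consistency theorem of [6], and we proved consistency with as few as one label per class. The mirror lemma explains why so few labels can suffice. The tug-of-war moves carry a signal of order one to distance $k-1$ from each label. At typical vertices the two players' moves cancel, and the random walk averages that signal.

Several cases remain open.

1. **Unbalanced blocks with $k\ge3$.** The mirror lemma uses the symmetry between the blocks. We do not know the analogue of Theorem 4.11 when the labels are three or more steps away.
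2. **Transition windows.** We have not determined the error when $\beta d^j$ lies between a constant and a power of $\log n$, apart from the cases with $j=1$ in Theorems 4.11(i) and 4.13. The best constant $C$ in Theorem 4.11(i) is also unknown.
3. **Sparser graphs.** With two labels and polylogarithmic degrees, $k$ grows with $n$. Our constants deteriorate with $k$, so this case needs a different argument.
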